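# Which Heteroscedastic Linear Models Are Adaptable?

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 62J05; secondary 62G35, 62C20.

*Key words and phrases:* Weighted M-estimates, estimated weights, adaptation, fat-shattering dimension, lower bounds.

**Abstract.** Carroll and Ruppert showed that, for a smooth parametric variance function, an M-estimate with estimated weights is asymptotically equivalent to the one with known weights. We determine the variance models over which such an equivalence can hold uniformly. We assume a fixed number of coefficients, a regular fixed design, symmetric errors with a regular density, and bounded weights whose logarithms are bounded in mean square. The known-weights estimate can then be matched for every error law if and only if the possible weight vectors have fat-shattering dimension $o(N)$ at every scale. For bounded designs and variance ratios, we also characterize adaptation on all designs at a single error law, and the attainable rates of equivalence down to $(\log N)^{1/2}/N$. For example, in equally spaced simple regression with a variance known only to be bounded above and below and to increase with the mean, the best possible distance to the known-weights estimate is of order $N^{-5/6}$.

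**1. Introduction.** The observations in this paper are

$$Y_i=x_i\beta+\sigma_i\epsilon_i,\qquad i=1,\dots,N. \tag{1.1}$$

The rows $x_i\in R^p$ are fixed and may depend on $N$, while $p$ does not. The errors are independent with a common symmetric law $F$. We call $w_i=1/\sigma_i$ the weights, and write $\hat\beta_{opt}$ for the weighted M-estimate that uses them.

Carroll and Ruppert (1982) took $\sigma_i=H(x_i\beta,\theta)$, with $H$ smooth and $\theta$ of fixed dimension. From $N^{1/2}$-consistent starting values they constructed $\hat\beta$ with $N^{1/2}(\hat\beta-\hat\beta_{opt})\to0$ in probability, for many laws $F$ at once. Our question is how far the variance model can be enlarged before no estimate has this property.

Many sufficient conditions are known. Weighted least squares adapts to nonparametric variance functions (Carroll (1982), Robinson (1987)) and to monotone ones (Arai, Otsu and Xu (2024)). Carroll, Wu and Ruppert (1988) and Linton (1996) expand particular procedures to second order. On the negative side, weights computed from a bounded number of replicates lose efficiency (Fuller and Rao (1978), Carroll and Cline (1988)). Recent work on very unequal variances, such as Baby et al. (2023) and Compton and Schramm (2026), concerns the error in $\beta$ itself. The closest general result is that of Klaassen (1987): under i.i.d. sampling, an asymptotically linear estimate exists only if its influence function can be estimated consistently. We know of no earlier condition on the variance model that is both necessary and sufficient.

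Section 2 gives such a condition, under regularity assumptions R1–R3 on the design, the size of the weights and the score. It says that the model must not be able to move a positive fraction of the weights up and down independently by a fixed amount. Smoothness, identifiability of $\theta$ and the link between mean and variance play no part. Section 3 describes an estimate that adapts whenever the condition holds. Section 4 finds the best rates of equivalence for bounded designs and variance ratios.

The lower bounds are the main contribution. They come from running a proposed estimate on all sign changes of the residuals. If it tracks $\hat\beta_{opt}$, the results reveal the whole weight vector, although each $\sigma_i$ is sampled only once. The upper bounds combine known tools: sample splitting (Bickel (1982), Schick (1986)) and estimation on nets (Le Cam (1973), Birgé (1983)).

**2. A criterion for adaptation.** A *model* is a sequence of arbitrary nonempty sets $\mathcal M_N$ of pairs $(\beta,w)$. Let $\mathcal W_N$ be the set of vectors $w$ that occur, and put

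$$\|v\|^2=N^{-1}\sum v_i^2,\qquad S(w)=N^{-1}\sum w_i^2x_i'x_i .$$

For a score $\psi$ and positive weights $v$, consider the equation in $b$

$$\sum x_i'v_i\,\psi\big(v_i(Y_i-x_ib)\big)=0. \tag{2.1}$$

A solution with $v=w$ is denoted $\hat\beta_{opt}$. The symbols $O_p$ and $o_p$ are always uniform over $\mathcal M_N$, with $F$ fixed. The model is *adaptable at $F$* if some estimate satisfies

$$N^{1/2}(\hat\beta-\hat\beta_{opt})=o_p(1). \tag{2.2}$$

That estimate may be randomized, and may depend on the model and on $F$.

Following Kearns and Schapire (1994), a set $I$ of indices is *$\gamma$-shattered* if there are levels $t_i$ with the following property. For every $J\subset I$, some $w\in\mathcal W_N$ has $w_i\ge t_i+\gamma$ on $J$ and $w_i\le t_i-\gamma$ on $I\setminus J$. The fat-shattering dimension $D_N(\gamma)$ is the largest size of such a set.

**Theorem 1.** *Assume R1–R3 below, and let $\mathcal F$ be the class of error laws defined there. The following are equivalent.*

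*(a) The model is adaptable at every $F\in\mathcal F$.*

*(b) The estimate of Section 3, with a mesh not depending on $F$, satisfies (2.2) at every $F\in\mathcal F$.*

*(c) For every $\gamma>0$,*

$$D_N(\gamma)=o(N). \tag{2.3}$$

*If $\psi$ is bounded, these are also equivalent to adaptability at all Student laws with $\nu>0$ degrees of freedom.*

In the assumptions, $K\ge2$ is a constant.

**R1.** $|x_i|\ge1/K$, $\;N^{-1}\sum|x_i|^2\le K$, and $\sup_N N^{-1}\sum|x_i|^21\{|x_i|>t\}\to0$ as $t\to\infty$.

**R2.** On $\mathcal M_N$ we have $|\beta|\le K$, $\;0<w_i\le K$, $\;\|\log w\|^2\le K$ and $S(w)\ge I_p/K$.

**R3.** $\psi$ is odd, Lipschitz, nondecreasing, concave on $[0,\infty)$ and not identically zero. Either $\psi$ is bounded or R4 holds.

Two further conditions are used where stated.

**R4.** $|x_i|\le K$, and $w_i\ge1/K$ on $\mathcal M_N$.

**R5.** The Kullback–Leibler divergence $k_F(t)$ of the law of $e^t\epsilon$ from that of $\epsilon$ is $O(t^2)$ on bounded sets of $t$.

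To fix the scale of the errors, choose an even, bounded, Lipschitz function $\chi$ that is nondecreasing on $[0,\infty)$, with $\chi(0)<0<\chi(\infty)$. The class $\mathcal F$ consists of the symmetric laws that have a positive continuous density $f$ of bounded variation and satisfy

$$\sup_y|y|f(y)<\infty,\qquad E\psi^2(\epsilon)<\infty,\qquad E\chi(\epsilon)=0 .$$

The last equation is the normalization used by Carroll and Ruppert. Named laws are understood to be rescaled to meet it.

Condition R2 corresponds to their (2.5), B6 and B7. Their conditions on $F$, $\psi$ and the design are somewhat weaker than ours, and their conclusion is pointwise in the parameter. The first part of R1 holds if there is an intercept. Condition R3 admits Huber's score, and under R4 it admits least squares. Normal and Student laws satisfy R5.

One may instead fix the error law and vary the design. Let $\mathcal X\subset\{x:1/K\le|x|\le K\}$ span $R^p$. Let $\mathcal G$ be a set of pairs $(\beta,g)$ with $|\beta|\le K$ and $g:\mathcal X\to[1/K,K]$. An example is $g(x)=1/H(x\beta,\theta)$. A sequence of designs in $\mathcal X$ defines a model through $w_i=g(x_i)$. Call the sequence *nonsingular* if the least eigenvalue of $N^{-1}\sum x_i'x_i$ has positive lower limit.

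**Theorem 2.** *Let $\psi$ be as in the first sentence of R3, and fix one $F\in\mathcal F$ satisfying R5. The family $\mathcal G$ is adaptable at $F$ on every nonsingular sequence of designs if and only if its functions have finite fat-shattering dimension on $\mathcal X$ at every scale.*

This includes weighted least squares with normal errors. The same finiteness condition characterizes uniform Glivenko–Cantelli classes (Alon et al. (1997)) and learnability from noisy observations (Bartlett, Long and Williamson (1996)). Both theorems are proved in Appendix C.

**3. Estimation of the weights.** A set is *$\eta$-separated* if its points are at mutual distance at least $\eta$ in $\|\cdot\|$. Choose a mesh $\eta_N$ and a maximal $\eta_N$-separated subset $\mathcal N$ of $\mathcal W_N$.

*Step (i).* Divide the observations into two halves by independent tosses of a fair coin.

*Step (ii).* In each half compute the unweighted least absolute deviations estimate $\tilde\beta$.

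*Step (iii).* In each half find a vector $v\in\mathcal N$ minimizing

$$Q(v)=N^{-1}\sum_{i\text{ in the half}}\int_0^{v_i}\chi\big(u(Y_i-x_i\tilde\beta)\big)\,du. \tag{3.1}$$

*Step (iv).* Let $\hat w_i$ be coordinate $i$ of the vector found in the half that does not contain $i$. Solve (2.1) with $v=\hat w$, using all observations.

Criterion (3.1) is an integrated form of Huber's Proposal 2, on which Carroll and Ruppert also base their estimate of $\theta$. For Theorem 1, any mesh with $\eta_N\to0$ and $\log|\mathcal N|=o(N)$ will do. We make no claim about the cost of computing Step (iii).

**4. The distance to the known-weights estimate.** We now ask by how much (2.2) can be sharpened. Let $m_N(\delta)$ be the logarithm of the largest size of a $\delta/2$-separated subset of $\mathcal W_N$ lying within distance $\delta$ of some point of $\mathcal W_N$.

**Theorem 3.** *Assume R1–R4. Let $\delta_N\to0$ and $N\delta_N^2\ge\log N$. The relation*

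$$N^{1/2}(\hat\beta-\hat\beta_{opt})=O_p(\delta_N) \tag{4.1}$$

*can be achieved at every $F\in\mathcal F$ if and only if*

$$\lim_{C\to\infty}\ \limsup_{N\to\infty}\ \sup_{\delta\ge C\delta_N}\frac{m_N(\delta)}{N\delta^2}=0. \tag{4.2}$$

*Under (4.2), the estimate of Section 3 achieves (4.1) with a mesh not depending on $F$. For this direction, $N\delta_N^2\ge1$ is enough.*

No convexity is required in Theorem 3. When $\mathcal W_N$ is convex, a single error law decides the matter. Define

$$\delta_N^*=\sup\{\delta>0:m_N(\delta)\ge N\delta^2\},\qquad \sup\emptyset=0 .$$

This is the critical radius that governs estimation of a normal mean in a convex set (Neykov (2023)).

**Corollary 1.** *Assume R1–R4, let each $\mathcal W_N$ be convex, and fix $F\in\mathcal F$ satisfying R5. Then adaptability at $F$, condition (2.3) and $\delta_N^*\to0$ are equivalent. If they hold and $N\delta_N^{*2}/\log N\to\infty$, then (4.1) is achieved with $\delta_N=\delta_N^*$, and for some $c>0$*

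$$\liminf_{N\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal M_N}P\big(N^{1/2}|\hat\beta-\hat\beta_{opt}|>c\delta_N^*\big)>0 .$$

**5. Feedback and efficiency.** When the variances depend on $\beta$ they carry information about it, which may be used to improve on $\hat\beta_{opt}$ (Jobson and Fuller (1980)). Our lower bounds allow estimates that use this feedback. Since (2.3) and (4.2) involve only $\mathcal W_N$, feedback does not help to reproduce $\hat\beta_{opt}$ for all error laws.

When there is no feedback, failure of (2.3) rules out even the limit law of an efficient known-weights estimate. Write $I(F)$ for the Fisher information for location.

**Corollary 2.** *Assume R1, R2 and R4, and let $\mathcal M_N=B\times\mathcal W_N$ for a fixed ball $B$. Suppose (2.3) fails. If $F$ is a Student law with sufficiently small $\nu$, then, even with $F$ known, no estimate satisfies*

$$\{NI(F)S(w)\}^{1/2}(\hat\beta-\beta)\xrightarrow{\ \mathcal L\ }N(0,I_p)\quad\text{uniformly over }\mathcal M_N. \tag{5.1}$$

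*If each $\mathcal W_N$ is convex, the same is true for normal $F$.*

**6. Examples.** Conditions R1–R3 are in force throughout.

*Variance monotone in the mean.* Let $\sigma_i=H(x_i\beta)$, where $H(\tau)$ is any function monotone in $\tau$ or in $|\tau|$. This covers the four variance functions listed by Carroll and Ruppert, with no restriction on $\theta$ beyond R2.

Round the weights down to multiples of $\gamma$. The rounded vector is determined by the sets $\{i:w_i\ge j\gamma\}$, $j\le K/\gamma$. Each is cut out by a half-space, a slab or the complement of a slab, so there are polynomially many rounded vectors. A $\gamma$-shattered set $I$ produces $2^{|I|}$ of them. Hence $D_N(\gamma)=O(\log N)$, and the model is adaptable.

For an exact rate, take $x_i=(1,i/N)$, $\beta\in[1,2]^2$, and $H$ nondecreasing with values in $[1,2]$. Then $\mathcal W_N$ is the convex set of nonincreasing sequences in $[1/2,1]$, and $m_N(\delta)\le C/\delta$ (van der Vaart and Wellner (1996), Theorem 2.7.5). Conversely, perturb a strictly decreasing linear sequence by $k$ disjoint congruent tents of height $c/k$, with signs chosen by (C.2) below. This gives $m_N(\delta)\ge k/8$ at some $\delta\asymp1/k$. Taking $k\asymp N^{1/3}$ shows that $\delta_N^*\asymp N^{-1/3}$. Under R5, the best possible order of $\hat\beta-\hat\beta_{opt}$ is therefore $N^{-5/6}$.

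*Many variance parameters.* Let $\sigma_i=\exp\{h(x_i\beta)\theta\}$ with $\theta\in R^r$. Suppose the functions $h(\cdot)\theta$ have a common Lipschitz constant $e^{o(N)}$. Then $r=o(N)$ suffices for adaptation.

To see this, divide the range of $\beta$ into $e^{o(N)}$ cells, within which a change of $\beta$ moves each weight by less than $\gamma$. In one cell, the sign patterns of $w_i-t_i$ that witness shattering are those of affine functions of $\theta$. There are at most $\sum_{j\le r}\binom Nj=e^{o(N)}$ of these, so $2^{D_N(\gamma)}\le e^{o(N)}$.

*Replication.* Take a bounded design and $r$ groups of observations, each with its own arbitrary $\sigma\in[1,2]$. Then $\mathcal W_N$ is convex and $D_N(\gamma)=r$ for $\gamma\le1/4$. At any $F\in\mathcal F$ satisfying R5, adaptation is possible exactly when $r=o(N)$, whatever the group sizes.

*A smooth model that is not adaptable.* Let $p=1$, $x,\beta\in[1,2]$ and $H(\tau,\theta)=2+\sin(\theta\tau)$ with $\theta\in R$. By Kronecker's theorem, every finite rationally independent set of design points is $1/4$-shattered. By Theorem 2, uniform adaptation fails on some designs, even for normal errors.

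*One design and one error law.* Here (2.3) need not be necessary without convexity. Fix $F\in\mathcal F$. By (C.2), for $0<a\le1/8$ there is a $1/2$-separated set $\mathcal W_N\subset\{1,2\}^N$ of size $\lfloor e^{aN}\rfloor$. By the Sauer–Shelah lemma, $D_N(1/2)$ is of order $N$. Take $\mathcal N=\mathcal W_N$ and $a<c_1/4$, with $c_1$ from Lemma B.2. That lemma and a union bound give $P(\hat w=w)\to1$. The model is therefore adaptable at $F$, although by Theorem 1 it is not adaptable at some other law.

## APPENDIX A

All our lower bounds follow from Theorem A.1. Put $A=E\psi'(\epsilon)$ and

$$L(b,v)=A^{-1}S(v)^{-1}N^{-1/2}\sum x_i'v_i\psi\big(v_i(Y_i-x_ib)\big).$$

We need a measurable function $\zeta>0$ on $(0,\infty)$ such that

$$|v_i\psi(v_iy/w_i)-w_i\psi(y)|\ge|v_i-w_i|\,\zeta(y)\qquad(y>0,\ v,w\in\mathcal W_N). \tag{A.1}$$

Under R3, monotonicity gives (A.1) with $\zeta=\psi$.

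**Theorem A.1.** *Assume R1 and R2. Let $F$ be symmetric with a density of bounded variation. Let $\psi$ be odd and Lipschitz, with $E\psi^2<\infty$, $A>0$ and (A.1). Suppose that along a subsequence there are numbers $\delta=\delta(N)>0$, $\delta$-separated sets $\mathcal P\subset\mathcal W_N$ and positive vectors $w^0$ such that, for a constant $R$,*

$$\frac{\log|\mathcal P|}{\log N}\to\infty,\qquad \log|\mathcal P|\le RN\delta^2,\qquad \max_{w\in\mathcal P}\sum_ik_F\Big(\log\frac{w_i^0}{w_i}\Big)\le\tfrac12\log|\mathcal P|. \tag{A.2}$$

*Then there is $c>0$ such that, for all large $N$ in the subsequence, every estimate satisfies*

$$\sup_{\mathcal M_N}P\big(|N^{1/2}(\hat\beta-\beta)-L(\beta,w)|>c\delta\big)\ge1/100. \tag{A.3}$$

*Proof.* Suppose (A.3) fails at a large $N$, for a constant $c$ chosen below. By (A.2) we may assume $\delta\ge N^{-1/2}$.

*Step 1: reduction to a common $\beta$.* For each $w\in\mathcal P$ choose $\beta(w)$ with $(\beta(w),w)\in\mathcal M_N$. The pairs $(\beta(w),S(w))$ lie in a bounded set of fixed dimension. Divide that set into $N^{O(1)}$ cells of diameter $N^{-2}$. One cell accounts for a subset $\mathcal P'$ with $\log|\mathcal P'|\sim\log|\mathcal P|$. Let $b$ be one of its values $\beta(w)$.

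For $w\in\mathcal P'$, the laws of the data under $(\beta(w),w)$ and $(b,w)$ differ by $O(N^{-1})$ in total variation, because $f$ has bounded variation. Since $\psi$ is Lipschitz, $N^{1/2}\beta+L(\beta,w)$ changes by $O(N^{-3/2})$ between these two values of $\beta$. Hence $T=N^{1/2}(\hat\beta-b)$ satisfies

$$P_{b,w}\big(|T-L(b,w)|>2c\delta\big)\le1/96\qquad(w\in\mathcal P'). \tag{A.4}$$

*Step 2: sign changes.* Write $Y_i-x_ib=s_ir_i$ with $r_i>0$ and $s_i=\pm1$. Under every $P_{b,w}$ the signs are independent, fair and independent of $r$. Call $v\in\mathcal P'$ *compatible* if

$$P\big(|T-L(b,v)|>2c\delta\ \big|\ r\big)<1/24,$$

the probability being over the signs and any randomization in $T$. Compatibility depends on $r$ but not on the true $w$. By (A.4) and Markov's inequality, the true $w$ is compatible with probability at least $3/4$.

Put $g_i(v)=v_i\psi(v_ir_i)$ and $a_i(v)=A^{-1}S(v)^{-1}x_i'g_i(v)$. Then $L(b,v)=N^{-1/2}\sum s_ia_i(v)$. Given $r$, the variable $V=|L(b,v)-L(b,w)|^2$ satisfies $EV^2\le3(EV)^2$. If $EV>0$, the Paley–Zygmund inequality gives $P(V>EV/2)\ge1/12$. If $v$ and $w$ are both compatible, then $P(V>16c^2\delta^2)<1/12$. Therefore

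$$N^{-1}\sum|a_i(v)-a_i(w)|^2=EV\le32c^2\delta^2 .$$

Now use the identity

$$x_i'\{g_i(v)-g_i(w)\}=AS(v)\{a_i(v)-a_i(w)\}+A\{S(v)-S(w)\}a_i(w).$$

We have $|x_i|\ge1/K$, $S(v)\le K^3I_p$ and $S(v)-S(w)=O(N^{-2})$. Under $P_{b,w}$, the average $N^{-1}\sum|a_i(w)|^2$ has bounded mean, so it is at most $N$ with probability tending to one. Thus, with probability at least $3/4-o(1)$, the true $w$ is compatible and every compatible $v$ satisfies

$$\|g(v)-g(w)\|\le C_1c\delta, \tag{A.5}$$

where $C_1$ depends only on $K$ and $A$.

*Step 3: separation.* Fix $v\ne w$ in $\mathcal P'$. Let $q_i=(v_i-w_i)^2/K^2\in[0,1]$ and $q=\sum q_i\ge N\delta^2/K^2$. Set $\lambda=4RK^2+2$. Choose $z>0$ so small that $\pi=P(\zeta(|\epsilon|)\le z)$ satisfies $\pi(e^\lambda-1)\le1$. Chernoff's bound gives

$$P\Big(\sum q_i1\{\zeta(|\epsilon_i|)\le z\}\ge q/2\Big)\le e^{-\lambda q/2+q}\le e^{-2RN\delta^2}\le|\mathcal P|^{-2}.$$

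Outside this event, (A.1) and $r_i=|\epsilon_i|/w_i$ give $\|g(v)-g(w)\|\ge z\delta/\sqrt2$. By a union bound, this holds for all $v\ne w$ with probability tending to one.

*Step 4: Fano's inequality.* Take $c<z/(\sqrt2\,C_1)$. By (A.5) and Step 3, the true $w$ is the only compatible vector with probability at least $3/4-o(1)$. The $o(1)$ term depends on neither $w$ nor the estimate. But Fano's inequality, with reference law $P_{b,w^0}$, bounds the average probability of identifying $w\in\mathcal P'$ by

$$\frac{\tfrac12\log|\mathcal P|+\log2}{\log|\mathcal P'|}\to\frac12 .$$

This is a contradiction. $\square$

We also need error laws that carry little information about scale. Let $\kappa(F)=\sup_{t\ne0}k_F(t)/t^2$.

**Lemma A.2.** *For Student laws, $\kappa(F)\to0$ as $\nu\to0$. For any Lipschitz $\psi$, $\inf_{\mathcal F}\kappa(F)=0$.*

*Proof.* Rescaling does not change $\kappa$. Suppose $\xi=\log|\epsilon|$ has density $e^{-\rho}$, with $\rho$ smooth and convex and $\int\rho''<\infty$. Then $k_F(t)=E\{\rho(\xi+t)-\rho(\xi)\}$ and $k_F'(0)=0$. Also $k_F''(t)\le\sup e^{-\rho}\int\rho''$. Apply this to

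$$f(y)=c_\nu(1+y^2)^{-(1+\nu)/2}\quad\text{and}\quad f(y)=c_\nu(1+y^2)^{-1/2}(1+\nu y^2)^{-2},$$

where $c_\nu$ is the normalizing constant in each case. Here $\int\rho''$ equals $1+\nu$ and $5$ respectively, and $\sup e^{-\rho}\le2c_\nu$. As $\nu\to0$ we have $c_\nu\to0$, because $\int(1+y^2)^{-1/2}dy=\infty$. The second family has finite variance, so after rescaling it lies in $\mathcal F$. $\square$

## APPENDIX B

In this appendix R1–R3 hold and $F\in\mathcal F$. Write $e_i=\epsilon_i/w_i$ and $\rho_N=N^{-1/2}\max|x_i|$. By R1, $\rho_N\to0$. Under R4, $\rho_N=O(N^{-1/2})$.

**Lemma B.1.** *Suppose that, given the split, the weights $\hat w_i\in(0,K]$ in each half depend only on the other half. Suppose $\Delta^2=N^{-1}\sum|x_i|^2(\hat w_i-w_i)^2=o_p(1)$. Then any solution of (2.1) with $v=\hat w$ satisfies*

$$N^{1/2}(\hat\beta-\beta)=L(\beta,w)+O_p(\Delta+\rho_N).$$

*In particular, $N^{1/2}(\hat\beta_{opt}-\beta)=L(\beta,w)+O_p(\rho_N)$.*

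*Proof.* Put $t_i=\hat w_i/w_i$ and

$$U(u)=N^{-1/2}\sum x_i'\hat w_i\psi\big(t_i\epsilon_i-N^{-1/2}\hat w_ix_iu\big).$$

We treat the sum over each half conditionally on the split and on the other half.

Concavity gives $|\psi(ty)-\psi(y)|\le|t-1||\psi(y)|$ for $t>0$. Hence

$$|\hat w_i\psi(t_i\epsilon_i)-w_i\psi(\epsilon_i)|\le|\hat w_i-w_i|\{|\psi(t_i\epsilon_i)|+|\psi(\epsilon_i)|\}.$$

The factor in braces has bounded second moment, since either $\psi$ is bounded or $t_i\le K^2$. The difference on the left has mean zero by symmetry. So $U(0)=AS(w)L(\beta,w)+O_p(\Delta)$.

Next we claim that

$$E\sup_{|a|\le\rho}|\psi'(t\epsilon-a)-\psi'(\epsilon)|\le C(|t-1|+\rho). \tag{B.1}$$

This is trivial for $t\notin[1/2,2]$. For other $t$, any fixed point lies in the interval spanned by $\epsilon$ and $t\epsilon\pm\rho$ with probability at most $4\rho\sup f+|\log t|\sup|y|f(y)$. Integrating against the finite measure $|d\psi'|$ proves (B.1).

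Write $U(u)-U(0)$ as an integral of $\psi'$ along the segment from $0$ to $u$. Apply (B.1), together with $w_i^2|t_i-1|\le K|\hat w_i-w_i|$ and $N^{-1}\sum w_i^2x_i'x_i\{\psi'(\epsilon_i)-A\}=O_p(\rho_N)$. For each $M$ this gives

$$\sup_{|u|\le M}\big|U(u)-AS(w)\{L(\beta,w)-u\}\big|=O_p(\Delta+\rho_N).$$

Here $A>0$ and $L(\beta,w)=O_p(1)$. So for large $M$, with high probability, $u'U(u)<0$ on the sphere $|u|=M$. Since $-U$ is the gradient of a convex function, all its zeros then lie inside the sphere. The last display gives the conclusion. $\square$

Now fix one half. Let $B_i$ indicate membership in it, and let $\hat v$ minimize (3.1). Define

$$Z(v)=N^{-1}\sum B_i\int_{w_i}^{v_i}\chi(ue_i)\,du .$$

**Lemma B.2.** *There are $c_0,c_1>0$, depending only on $F$, $\chi$ and $K$, with the following properties. Call $v\in\mathcal N$ misleading if $Z(v)<c_0\|v-w\|^2$. Then*

$$P(v\text{ is misleading})\le\exp(-c_1N\|v-w\|^2). \tag{B.2}$$

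*Let $v^*$ be a point of $\mathcal N$ nearest to $w$. On the event that $\hat v$ is not misleading,*

$$c_0\|\hat v-w\|^2\le Z(v^*)+O_p(N^{-1/2})\big(\|\hat v-w\|+\|v^*-w\|\big). \tag{B.3}$$

*Finally, $|Z(v^*)|\le C\eta_N$. If R4 holds and $N\eta_N^2\ge1$, then $Z(v^*)=O_p(\eta_N^2)$.*

*Proof.* The function $\mu(t)=E\chi(t\epsilon)$ is bounded and vanishes at $1$. Its derivative

$$\mu'(t)=\frac2t\int_0^\infty \frac yt\,f\Big(\frac yt\Big)\,d\chi(y)$$

is positive and continuous. So $\mu(t)$ has the sign of $t-1$, and

$$c\min(|t-1|,1)\le|\mu(t)|\le C|t-1| .$$

For $u,w_i\in(0,K]$ this gives $|\mu(u/w_i)|\ge c|u-w_i|/K$. Thus $EZ(v)\ge2c_0\|v-w\|^2$ for some $c_0>0$. Under R4 we also have $EZ(v)\le C\|v-w\|^2$. The terms of $Z(v)$ are independent and bounded by $C|v_i-w_i|/N$. Hoeffding's inequality gives (B.2), and the same bounds give the assertions about $Z(v^*)$.

We next check that $\tilde\beta-\beta=O_p(N^{-1/2})$. For fixed $u$, the convex process $\sum B_i(|e_i-N^{-1/2}x_iu|-|e_i|)$ equals

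$$-N^{-1/2}\sum B_i\,\mathrm{sign}(e_i)\,x_iu+\tfrac12f(0)\,u'\Gamma u+o_p(1),\qquad \Gamma=N^{-1}\sum w_ix_i'x_i .$$

Indeed, the remainders after the linear term are independent, nonnegative and at most $2\rho_N|u|$. Their means sum to the quadratic term plus $o(1)$. The matrix $\Gamma$ is bounded and at least $I_p/K^2$. Along any parameter sequence, pass to a subsequence on which $\Gamma$ converges. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard (1991)), so the minimizer is $O_p(1)$.

Since $\chi$ is Lipschitz, the Cauchy–Schwarz inequality gives, simultaneously for all $v$,

$$|Q(v)-Q(w)-Z(v)|\le C|\tilde\beta-\beta|\,\|v-w\| .$$

Together with $Q(\hat v)\le Q(v^*)$, this proves (B.3). $\square$

## APPENDIX C

We use three published facts. The first is Theorem 1 of Mendelson and Vershynin (2003). The others are Lemmas 4.7 and 4.10 of Massart (2007).

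(C.1) For $0<t<K$, a $t$-separated subset of $\mathcal W_N$ has logarithmic size at most $C\,D_N(ct)\log(2K/t)$, where $C$ and $c$ are absolute constants.

(C.2) The cube $\{0,1\}^d$ contains at least $e^{d/8}$ points at mutual Hamming distance at least $d/4$.

(C.3) For $1\le k\le d/4$, it contains at least $\exp\{0.2k\log(d/k)\}$ points that have exactly $k$ ones and are at mutual Hamming distance at least $k/2$.

In each use of Theorem A.1 below, $\rho_N=o(\delta)$. Under R3, Lemma B.1 therefore turns (A.3) into the same statement about $N^{1/2}(\hat\beta-\hat\beta_{opt})$, with $c/2$ and $1/200$ in place of $c$ and $1/100$.

**Proof of Theorem 1.** Assume (c). By (C.1) and a diagonal choice, there is $\eta_N\to0$ with $\log|\mathcal N|=o(N)$. Fix $t>0$. By (B.2), with probability tending to one no point of $\mathcal N$ at distance $t$ or more from $w$ is misleading. So (B.3) gives $\|\hat v-w\|=o_p(1)$ in each half. By R1, $\Delta=o_p(1)$, and Lemma B.1 gives (b). Clearly (b) implies (a).

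If (c) fails, then $D=D_N(\gamma)\ge aN$ along a subsequence, for some $a,\gamma>0$. Apply (C.2) on a shattered set of size $D$. This gives $\mathcal P\subset\mathcal W_N$ with $D/8\le\log|\mathcal P|\le D$ and separation $\delta=\gamma(D/N)^{1/2}$.

Take $w^0=(1,\dots,1)$. By R2, the sum of divergences in (A.2) is at most $\kappa(F)KN$. So (A.2) holds whenever $\kappa(F)\le a/(16K)$, and the model is not adaptable at such an $F$. Lemma A.2 provides one in $\mathcal F$. When $\psi$ is bounded, all Student laws belong to $\mathcal F$, and one of them will do. $\square$

**Proof of Theorem 2.** On a nonsingular sequence of designs, R1–R4 hold for large $N$ after $K$ is enlarged. A shattered set of indices cannot contain a repeated design point. So finite dimension on $\mathcal X$ makes $D_N(\gamma)$ bounded, and Theorem 1 applies.

Conversely, suppose arbitrarily large subsets of $\mathcal X$ are $\gamma$-shattered. We first find a set on which the shattering uses essentially two values at each point. The counting argument is adapted from Alon et al. (1997).

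Fix $N\ge2/\gamma$, put $d=\lceil N/2\rceil$, and fix a basis of $R^p$ in $\mathcal X$. Cut $[1/K,K]$ into $\ell$ intervals of length at most $1/N$. Take a shattered set of $n$ points and $2^n$ functions that shatter it. Retain at least $2^n/\ell^p$ of them that fall in the same intervals at the basis points.

A *box* is a subset of the $n$ points together with, at each of its points, an ordered pair of intervals at distance at least $\gamma$. The empty box is allowed. A family of functions *realizes* a box if every choice of one interval from each pair is taken by some member.

We claim that any $(2n\ell^2)^j$ retained functions realize at least $2^j$ boxes. This is clear for $j=0$. For the induction step, arrange the functions in pairs. The two members of a pair differ by at least $2\gamma$ at some point. Label the pair by that point and the two intervals involved. At least $(2n\ell^2)^{j-1}$ pairs share a label. Their lower members and their upper members form two families, each realizing at least $2^{j-1}$ boxes, none of which uses the labelled point. A box realized by both families yields a further box that does use it. This proves the claim.

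We may take $j$ of order $n/\log n$, whereas at most $(1+n\ell^2)^d$ boxes have fewer than $d$ points. So for large $n$ a box with $d$ points is realized.

Use its points as $x_1,\dots,x_d$, and divide the other observations as evenly as possible among the basis points. These designs are nonsingular. Let $w^0$ realize all the lower intervals. Let $\mathcal P$ realize the patterns in (C.3) with $k=\lfloor aN\rfloor$, where a one denotes the upper interval. Then $\mathcal P$ has separation $\gamma\{k/(2N)\}^{1/2}$, and

$$0.2k\log(d/k)\le\log|\mathcal P|\le N .$$

Each $w\in\mathcal P$ differs from $w^0$ by at most $1/N$ outside $k$ coordinates. By R5, the sum of divergences is at most $C(k+1)$, with $C$ independent of $a$. For small $a$, (A.2) holds, and Theorem A.1 excludes adaptation. $\square$

**Proof of Theorem 3.** Assume (4.2). Choose $C_0\ge1$ so that, with $\eta=\eta_N=C_0\delta_N$, we have $m_N(\delta)\le N\delta^2$ for all $\delta\ge\eta$ and all large $N$. This choice does not involve $F$.

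Within $\mathcal W_N$, a ball of radius $\delta$ is covered by $e^{m_N(\delta)}$ balls of radius $\delta/2$. Iterating, the number $n_j$ of points of $\mathcal N$ within $2^j\eta$ of $w$ satisfies

$$\log n_j\le\sum_{l=1}^jm_N(2^l\eta).$$

Fix $F$. By (4.2) there is $l_0$ such that, for large $N$, every term with $l>l_0$ is at most $c_1N4^l\eta^2/32$. So for all $j$ beyond some constant,

$$\log n_j\le\tfrac43\big(4^{l_0}+c_14^j/32\big)N\eta^2\le c_14^jN\eta^2/8 .$$

Apply (B.2) on the shells $2^{j-1}\eta<\|v-w\|\le2^j\eta$. For large $J$, the probability that some point beyond distance $2^J\eta$ is misleading is at most

$$\sum_{j>J}\exp(-c_14^jN\eta^2/8).$$

Since $N\eta^2\ge1$, this tends to zero as $J\to\infty$, uniformly in large $N$. Now (B.3) gives $\|\hat v-w\|=O_p(\eta)$ in each half, and Lemma B.1 gives (4.1).

If (4.2) fails, there are $a>0$, a subsequence and radii $\delta$ with $\delta/\delta_N\to\infty$ and $m_N(\delta)\ge aN\delta^2$. Take a $\delta/2$-separated set $\mathcal P$ of size $\lceil e^{aN\delta^2}\rceil$ within distance $\delta$ of some $w^0\in\mathcal W_N$. Since $N\delta_N^2\ge\log N$, the first part of (A.2) holds, and the second is immediate. By R4, the sum of divergences is at most $\kappa(F)K^2N\delta^2$. Choose $F$ by Lemma A.2 with $\kappa(F)\le a/(2K^2)$. Theorem A.1 gives a lower bound of order $\delta$, which excludes (4.1). $\square$

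**Proof of Corollary 1.** Shrinking a separated set toward the centre of its ball shows that $m_N$ is nonincreasing. Hence $m_N(\delta)\ge N\delta_N^{*2}$ for $\delta<\delta_N^*$, and $m_N(\delta)\le N\delta_N^{*2}$ for $\delta>\delta_N^*$.

If $\delta_N^*\to0$, the second inequality gives (4.2) with $\delta_N=\max(\delta_N^*,N^{-1/2})$. Theorem 3 gives the upper bound, and Theorem 1 then gives (2.3). In turn, (2.3) implies adaptability at $F$.

Now take any subsequence on which $N\delta_N^{*2}/\log N\to\infty$, and fix $0<\lambda<1$. The first inequality gives $\lceil\exp(N\delta_N^{*2})\rceil$ points that are $\lambda\delta_N^*/2$-separated and lie within $\lambda\delta_N^*$ of some $w^0\in\mathcal W_N$. By R4 and R5, the sum of divergences is at most $C\lambda^2N\delta_N^{*2}$. For small $\lambda$, (A.2) holds, and the lower bound follows. In particular, adaptability at $F$ forces $\delta_N^*\to0$. $\square$

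**Proof of Corollary 2.** Take $\psi=-f'/f$, so that $A=I(F)$. For a Student law, $\psi$ is bounded and Lipschitz, and $\omega(y)=y\psi(y)$ has a positive continuous derivative on $(0,\infty)$. By R4 and the mean value theorem, (A.1) holds with

$$\zeta(y)=\min\{\omega'(u):y/K^2\le u\le K^2y\}.$$

Suppose (5.1) holds, and fix $\beta$ interior to $B$. Along any sequence $w\in\mathcal W_N$ for which $S(w)$ converges, the known-weights experiment is locally asymptotically normal. By (5.1), $\hat\beta$ is regular in that experiment and has the optimal limit law. By the equality case of the convolution theorem (Hájek (1970)), such an estimate is asymptotically equivalent to the normalized score. That is,

$$N^{1/2}(\hat\beta-\beta)=L(\beta,w)+o_p(1).$$

Passing to subsequences shows that this is uniform in $w$.

For small $\nu$, this contradicts Theorem A.1 applied to $\{\beta\}\times\mathcal W_N$ with the set $\mathcal P$ from the proof of Theorem 1. For convex $\mathcal W_N$ and normal errors, $\psi$ is linear, and $\delta_N^*$ does not tend to zero by Corollary 1. The set used in the proof of that corollary then gives the same contradiction. $\square$
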